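\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\def\re{\mathop{\rm Re}\nolimits}
\def\im{\mathop{\rm Im}\nolimits}
\def\sat{\mathop{\rm sat}\nolimits}
\def\tr{\mathop{\rm Tr}\nolimits}

\title{\LARGE\bf An Exact Popov Condition for Arrays of Linear Quantum Systems Coupled to Exosystems through Noncommuting Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a linear open quantum system subject to several time-independent, sector bounded perturbation Hamiltonians. Each perturbation acts through its own set of quadratures, may involve its own finite-level exosystem, and has an It\^o term of subquadratic growth. Classically, each such perturbation can be given its own Popov parameter. We show that this multivariable Popov criterion is false for quantum systems, and we find the condition which replaces it: perturbations whose quadratures do not commute must share one Popov parameter. The resulting frequency domain condition is sufficient for robust mean square stability. It is also necessary when the perturbations act jointly on $4n$ copies of an $n$-mode system. The counterexamples need only one copy. In one of them, an arbitrarily small overlap between two channels raises the damping required for robust stability from zero to approximately the small gain value.
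\end{abstract}

\section{Introduction}\label{sec:intro}
This paper starts from the quantum Popov criterion of James, Petersen and Ugrinovskii \cite{JPU}. They improved on the quantum small gain theorem \cite{PUJ} by adding a multiple $\theta$ of the unknown perturbation Hamiltonian to the Lyapunov operator, within the dissipativity framework of \cite{JG}. For a quadratic perturbation of a linear system, the result is a frequency domain condition of the classical Popov form. It was later extended to a non-quadratic perturbation with bounded second derivatives \cite{Kerr} and to guaranteed cost control \cite{XPD}. A small gain theorem for Hamiltonians which involve additional, unmodelled degrees of freedom is given in \cite{Dyn}. All of these conditions are sufficient conditions, and those of Popov type use a single parameter $\theta$.

A network usually contains several uncertain components $H_1,\ldots,H_r$. The classical multivariable Popov criterion gives each of them a separate parameter $\theta_j$; e.g., see \cite{Khalil}. The argument of \cite{JPU} does not obviously allow this, because it uses the fact that the perturbation commutes with itself. With several parameters, terms $(\theta_j-\theta_l)\,i[H_l,H_j]$ remain. Their classical counterparts are Poisson brackets, which are products of forces and are therefore controlled by the sector bounds. The question is whether the commutators are only an obstacle to the proof or a real source of instability.

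We show that they cause instability, and we determine exactly what must be given up. In our setting, each $H_j$ acts on a vector $z_j$ of quadratures and on a private finite-level exosystem. It obeys sector bounds on its force and its energy, and a subquadratic bound on its It\^o term. The results are as follows.
\begin{enumerate}[(i)]
\item The multivariable Popov condition, with the extra requirement that $\theta_j=\theta_l$ whenever $z_j$ and $z_l$ do not commute, implies robust mean square stability. It is equivalent to robust mean square stability of an array of $4n$ copies of the $n$-mode system (Theorem \ref{T2}).
\item The classical counterpart of the model, with the same noise and the same bounds, needs no such requirement (Observation \ref{O1}). The quantum model needs it even for one copy. We give a three-mode system which passes the classical test with non-negative Popov parameters and is not robustly stable. We also give a two-mode system for which the classical test underestimates the required damping by an arbitrarily large factor (Section \ref{sec:example}).
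\end{enumerate}

Both results rest on Theorem \ref{T1}. Its proof shows that two exosystems coupled to conjugate quadratures can exchange energy, for any given length of time and in the presence of quantum noise, at a rate far above the product of their forces. The starting point is the failure of the Lipschitz estimate for commutators $[f(q),h(p)]$, proved by Frank \cite{Frank}. That result concerns one instant and one specially chosen state. Our main task is to sustain the effect with time-independent Hamiltonians which satisfy the sector bounds in every state.

The use of copies to obtain a converse follows Kharitenko and Scherer \cite{KS}, who treated the classical Zames--Falb test. Our destabilizing perturbations use their exosystems in an essential way, and their second derivatives are not uniformly bounded. We claim no converse for perturbations without exosystems, or under the second derivative bounds of \cite{Kerr}.

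Section \ref{sec:systems} defines the uncertain systems. Section \ref{sec:exchange} constructs the perturbations which exchange energy. Section \ref{sec:popov} proves the stability criterion and its converse. Section \ref{sec:example} contains the examples, and Section \ref{sec:conclusions} concludes.

\section{Quantum Systems}\label{sec:systems}
Let $x$ be the vector of the $2n$ quadratures of $n$ modes, with $[x_a,x_b]=i\Omega_{ab}$. In any even dimension, $\Omega$ denotes the block diagonal matrix with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The open system $(S,L,H)$ has $S=I$ and
\[
H=H_0+\sum_{j=1}^rH_j,\qquad H_0=\tfrac12x^TMx,\qquad L_a=\tfrac1{\sqrt2}(y_{2a-1}+iy_{2a}),\qquad y=Dx,
\]
where $M=M^T$ and $D$ are real. Its generator is
\[
\mathcal G(X)=i[H,X]+\mathcal L(X),\qquad \mathcal L(X)=\tfrac12\sum_a\left(L_a^*[X,L_a]+[L_a^*,X]L_a\right).
\]
The $j$th \emph{channel} is $z_j=C_jx$, where $C_j\neq0$ is real and has full row rank. Let $C$ be the matrix obtained by stacking the $C_j$, and put
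\[
A=\Omega\left(M+\tfrac12D^T\Omega D\right),\qquad B_j=\Omega C_j^T,\qquad B=\Omega C^T.
\]
Two distinct channels are \emph{adjacent} if they do not commute, that is, if $C_j\Omega C_l^T\ne0$. The connected components of this graph are called \emph{clusters}.

For an operator $X$ we write $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2i)$. For a vector of operators, $\|u\psi\|^2=\sum_a\|u_a\psi\|^2$. The space $C_b^\infty$ consists of the bounded real functions all of whose derivatives are bounded. A bounded operator is called \emph{smooth} if its translate under a displacement of $x$ is a $C^\infty$ function of the displacement, in operator norm.

\subsection{Commutator Decomposition}
\begin{lemma}\label{L1}
Let $X$ be self-adjoint and the sum of a quadratic form in $x$ and a smooth bounded operator. Write $i[X,x]=\Omega u$. Then, on Schwartz vectors and for every real symmetric $P$,
\begin{align}
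i[X,x^TPx]&=2\re\left(x^TP\Omega u\right),\label{id1}\\
i[H_0,X]+\mathcal L(X)&=\re\left(u^TAx\right)+\tfrac12\im\left(y^TD\Omega u\right).\label{id2}
\end{align}
\end{lemma}
\emph{Proof:} The first identity is the Leibniz rule. It gives $i[H_0,X]=\re(u^T\Omega Mx)$. Since $[X,y]=-iD\Omega u$, we also have
\[
\mathcal L(X)=\tfrac12\re\left(y^T(I+i\Omega)[X,y]\right)=\tfrac12\re\left(y^T\Omega D\Omega u\right)+\tfrac12\im\left(y^TD\Omega u\right).
\]
Adding these two expressions gives (\ref{id2}). \hfill$\Box$

\medskip
Each channel has its own exosystem, with a finite-dimensional Hilbert space $\mathcal K_j$ on which $L$ does not act. We consider perturbations
\begin{equation}\label{form}
H_j=\tfrac12z_j^T\Delta_jz_j+U_j.
\end{equation}
Here $\Delta_j$ is a real symmetric matrix, and $U_j$ is a smooth bounded self-adjoint element of the von Neumann algebra generated by $z_j$ and the operators on $\mathcal K_j$. In particular, $H_j$ and $H_l$ commute unless their channels are adjacent.

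The \emph{force} $w_j$ is the gradient of $H_j$ with respect to displacements of $z_j$, so that $i[H_j,x]=B_jw_j$. The \emph{It\^o term} of $H_j$ is the last term in (\ref{id2}),
\[
I_j=\tfrac12\im\left(y^TDB_jw_j\right).
\]
It is a fixed linear combination of second derivatives of $H_j$, and it vanishes if $z_j$ commutes with $L$.

Fix constants $g_j>0$. For $\beta\ge0$, let $\mathcal W_\beta$ be the set of all $(H_1,\ldots,H_r)$ of the form (\ref{form}) such that, for every $j$ and every unit Schwartz vector $\psi$,
\begin{align}
\|(w_j-g_jz_j)\psi\|&\le g_j\|z_j\psi\|,\label{sector}\\
0\le\langle\psi,H_j\psi\rangle&\le g_j\|z_j\psi\|^2,\label{energy}\\
|\langle\psi,I_j\psi\rangle|&\le\beta\left(1+\|z_j\psi\|^{3/2}\right).\label{ito}
\end{align}
Condition (\ref{sector}) is the sector bound of \cite{JPU}, for the sector $[0,2g_j]$. Condition (\ref{energy}) is the corresponding bound on the potential. Condition (\ref{ito}) takes the place of the constant bound on the It\^o term in \cite{JPU}; see also Observation \ref{O2}.

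The boundedness of $U_j$ serves only to remove domain questions. The evolution is given by a Dyson series about a Gaussian semigroup. It preserves the states in which all moments of $x$ are finite, and in these states $\frac d{dt}\langle X\rangle=\langle\mathcal G(X)\rangle$ for the operators of Lemma \ref{L1}. As in \cite{Kerr}, we require stability constants which are uniform over the perturbations. They may not depend on $\|U_j\|$ or on $\dim\mathcal K_j$.

\begin{definition}\label{D1}
The uncertain system is \emph{robustly mean square stable} if for each $\beta\ge0$ there are $c_1,c_2,c_3>0$ such that
\begin{equation}\label{ms}
\langle x(t)^Tx(t)\rangle\le c_1e^{-c_2t}\langle x^Tx\rangle+c_3\qquad\forall t\ge0
\end{equation}
for all perturbations in $\mathcal W_\beta$ and all initial states of the system and the exosystems.
\end{definition}

The \emph{array of $N$ copies} is the uncertain system with matrices $I_N\otimes M$, $I_N\otimes D$, $I_N\otimes C_j$ and the same constants $g_j$. It still has $r$ channels and the same clusters. The perturbation $H_j$ now acts jointly on the $j$th channels of all the copies.

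\section{Energy Exchange between Perturbation Hamiltonians}\label{sec:exchange}
Let $A_g=A+\sum_jg_jB_jC_j$, the drift matrix at the centre of the sectors.

\begin{definition}\label{D2}
A smooth real solution of $\dot\xi=A_g\xi+\sum_jB_jv_j$ on $\mathbb R$ is \emph{balanced} if, with $\zeta_j=C_j\xi$, we have at all times
\[
|v_j|<g_j|\zeta_j|\quad\text{for every channel }j,\qquad\quad \sum_{j\in\mathcal C}v_j^T\dot\zeta_j=0\quad\text{for every cluster }\mathcal C.
\]
\end{definition}

The quantity $v_j^T\dot\zeta_j$ is the power absorbed by the $j$th perturbation, apart from its quadratic part. A classical exosystem obeying (\ref{energy}) cannot keep supplying or absorbing power along a bounded motion. The next theorem shows that in the quantum case it is enough for the power to balance over each cluster.

\begin{theorem}\label{T1}
Let $\beta_0=1+\frac14\max_jg_j\tr(DB_jB_j^TD^T)$. Let $(\xi,v)$ be balanced and let $T>0$. For every sufficiently large $R$, there are a perturbation in $\mathcal W_{\beta_0}$ and a product initial state, with the system in the coherent state of mean $R\xi(0)$, such that
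\begin{equation}\label{lower}
\langle x(t)^Tx(t)\rangle\ge\tfrac12R^2|\xi(t)|^2\qquad\forall t\in[0,T].
\end{equation}
\end{theorem}

The proof occupies the rest of this section. Two adjacent exosystems apply rapidly oscillating potentials $f(q)$ and $h(p)$ to a shared mode. The forces average to zero, but energy flows at a rate proportional to $i[f(q),h(p)]$. Repeated resets hold the shared mode in a state where this commutator is large, and each exosystem carries a clock so that its Hamiltonian is time-independent.

We use three standard tools: an added clock variable \cite{Howland}, a frame moving with a classical trajectory \cite{Hepp}, and second order averaging \cite{KJ}. Energy exchange between drives of equal frequency through a second order effective Hamiltonian also appears in \cite{Schmid}.

\subsection{A Commutator Estimate}
The following lemma is a rescaled form of the result of Frank \cite[Section 4]{Frank}. A short proof, which also uses lacunary frequencies, is included for completeness.

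\begin{lemma}\label{L2}
Let $[q,p]=i$ on $L^2(\mathbb R)$. For every $\ell>0$ there are $f,h\in C_b^\infty$ with $|f'|,|h'|\le\ell$ such that $1$ is in the spectrum of $i[f(q),h(p)]$.
\end{lemma}
\emph{Proof:} After multiplying $f$ and $h$ by constants, it suffices to make the norm of the commutator arbitrarily large with $|f'|\le3$ and $|h'|\le2$.

The products $r_k=\prod_{s\le k}(1+\cos\varphi_s)$ on the infinite torus have mean one and tend to zero almost everywhere. Hence $\|\omega\pm r_k\|_1\to\|\omega\|_1+1$ for every integrable $\omega$. Alternating sums along a sparse subsequence therefore give functions $\omega=\sum_{k\le d}\epsilon_k(r_k-r_{k-1})$, with $\epsilon_k\in\{0,1\}$, of arbitrarily large $L^1$ norm. As $\omega$ has mean zero, there is a real trigonometric polynomial $b$ of mean zero with $|b|\le2$ and $\int b\omega\ge\|\omega\|_1/2$.

For a large integer $K$, let $h$ be a periodic primitive of $b(Kp,\ldots,K^dp)$. Near each point $\sum_ks_kK^k$ with $s\in\{0,1\}^d$, let $f$ have the constant value $\sum_k\epsilon_ks_kK^k$. These values extend to a smooth compactly supported function with $|f'|\le3$. Let $\psi$ be the normalized sum of identical narrow bumps at the $2^d$ points. Since $e^{isp}$ is a translation,
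\[
\langle\psi,i[f(q),h(p)]\psi\rangle=-\sum_{s\in\{0,\pm1\}^d\setminus\{0\}}2^{-\sum_k|s_k|}\;\hat b(s)\,\frac{\sum_k\epsilon_ks_kK^k}{\sum_ks_kK^k}.
\]
As $K\to\infty$, the quotient tends to $\epsilon_k$, where $k$ is the last index with $s_k\neq0$. The right hand side therefore tends to $-\int b\omega$. \hfill$\Box$

\subsection{The Perturbations}
We first allow infinite-dimensional exosystems and truncate them at the end. Reparametrize time outside a neighbourhood of $[0,T]$ so that $\zeta_j$ and $v_j$ are constant for large $|t|$. Then $\inf|\zeta_j|>0$, and for some $\epsilon\in(0,1)$,
\[
g_j':=\sup_t\frac{|v_j(t)|}{(1-\epsilon)|\zeta_j(t)|}<g_j\qquad\text{for all }j.
\]
Fix a smooth $\chi:\mathbb R\to[0,1]$ which is supported in $[1-\epsilon,1+\epsilon]$ and equals one near $1$. Fix $\sat\in C_b^\infty$ with $\sat(s)=s$ on $[-1,1]$, $|\sat|\le2$ and $|\sat'|\le1$. Let $\delta>0$ be a small number, to be chosen in Lemma \ref{L3}.

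\medskip\noindent\emph{The schedule.}
Partition $[0,T]$ into finitely many intervals, and assign an ordered adjacent pair $(j,l)$ to each. On that interval put $m_j=-1$, $m_l=1$, and $m_k=0$ for the other channels. We can choose these data, and a smooth function $a$ vanishing near the partition points, so that
\begin{equation}\label{battery}
b_k(t):=\int_0^t\left(v_k^T\dot\zeta_k+m_ka\right)ds\quad\text{satisfies}\quad|b_k(t)|\le\delta/4
\end{equation}
for all $k$ and $t\in[0,T]$. Indeed, divide $[0,T]$ into short periods. Over one period, the integrals of $v_k^T\dot\zeta_k$ sum to zero on each cluster, so they can be cancelled by a flow on a spanning forest. Give each edge of the forest a subinterval in which it carries its flow. Then $b_k$ vanishes at the end of every period, and in between it is bounded by a constant times the length of the period. If no channels are adjacent, then $b_k=0$ and all terms involving the schedule are omitted.

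\medskip\noindent\emph{The exchange terms.}
On an interval with pair $(j,l)$, choose real vectors $u,\hat u$ such that $q=u^Tz_j$ and $p=\hat u^Tz_l$ satisfy $[q,p]=i$. We call $(q,p)$ the \emph{shared mode}. Choose smooth $\alpha,\hat\alpha$, supported in the interior of the interval, with $\alpha\hat\alpha=2a$ there. With $f,h$ from Lemma \ref{L2}, put on this interval
\[
F_j(t,z_j)=\alpha(t)f(q),\qquad F_l(t,z_l)=\hat\alpha(t)h(p),\qquad J(t)=i[f(q),h(p)].
\]
The other $F_k$ are zero on the interval, and all $F_k$ are zero outside $[0,T]$.

\medskip\noindent\emph{The exosystems.}
Exosystem $j$ consists of a clock, with canonical variables $[\sigma_j,e_j]=i$, and a memory made of finitely many oscillators. A \emph{control term} $Q_j(t,z_j)$ is a finite sum of operators $c(t)f_0(u^Tz_j)\otimes O$. Here $c$ is smooth, real and compactly supported, $f_0\in C_b^\infty$, $u$ is a real vector, and $O$ is a bounded self-adjoint operator on the memory.

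\medskip
Let $\nu=R^{7/4}$, $\tau_j=\sigma_j/R^2$ and $\tilde z_j=z_j-R\zeta_j(\tau_j)$. The perturbations are
\begin{equation}\label{Hj}
H_j=\tfrac12g_jz_j^Tz_j+U_j,\qquad U_j=K_j(E_j+Y_j)K_j,
\end{equation}
where
\begin{gather*}
K_j=\chi\left(\frac{\zeta_j(\tau_j)^Tz_j}{R|\zeta_j(\tau_j)|^2}\right),\qquad E_j=R^2\delta\sat(e_j/\delta),\\
Y_j=R^{3/2}\sat\left(R^{-1/2}v_j(\tau_j)^T\tilde z_j\right)+R\cos(\nu\tau_j)F_j(\tau_j,\tilde z_j)+Q_j(\tau_j,\tilde z_j).
\end{gather*}
For a fixed value of $\sigma_j$, each function of $z_j$ here is a function of a single quadrature. Thus there is no ordering ambiguity, and $U_j$ is smooth, bounded and self-adjoint.

\begin{lemma}\label{L3}
One can choose $\delta$, then the schedule, and then $\ell,f,h$, with the following property. For any control terms and all sufficiently large $R$, the operators (\ref{Hj}) satisfy (\ref{sector})--(\ref{ito}) with $\beta=\beta_0$.
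\end{lemma}
\emph{Proof:} In this proof, $c$ depends only on the $\zeta_j$ and $\chi$, the constant $c'$ may also depend on the schedule, and $c''$ may depend on everything except $R$. Let $\Pi_j$ be the spectral projection of the argument of $\chi$ onto $[1-\epsilon,1+\epsilon]$. For each value of $\tau_j$,
\begin{equation}\label{proj}
\|\Pi_j\psi\|\le\frac{\|z_j\psi\|}{(1-\epsilon)R|\zeta_j(\tau_j)|}.
\end{equation}
Write $\nabla$ for the gradient in $z_j$. The operator $K_j$ and its derivatives are unchanged by multiplication with $\Pi_j$. Also,
\[
\|\nabla K_j\|\le c/R,\qquad\|\nabla^2K_j\|\le c/R^2,\qquad\|E_j+Y_j\|\le2\delta R^2+c''R^{3/2}.
\]
We have
\[
w_j-g_jz_j=K_j(\nabla Y_j)K_j+(\nabla K_j)(E_j+Y_j)K_j+K_j(E_j+Y_j)\nabla K_j.
\]
The first term commutes with $\tau_j$, and for fixed $\tau_j$ the norm of $\nabla Y_j$ is at most $R|v_j(\tau_j)|+c'\ell R+c''$. Hence (\ref{proj}) gives, for unit $\psi$,
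\begin{align*}
\|(w_j-g_jz_j)\psi\|&\le\left(g_j'+c\delta+c'\ell+c''R^{-1/2}\right)\|z_j\psi\|,\\
|\langle\psi,U_j\psi\rangle|&\le\left(c\delta+c''R^{-1/2}\right)\|z_j\psi\|^2.
\end{align*}
Choosing $\delta$, then $\ell$, and then $R$ gives (\ref{sector}) and (\ref{energy}).

Finally, $\nabla^2U_j=\Pi_j(\nabla^2U_j)\Pi_j$ has norm at most $c''R$. The expectation of the It\^o term of $U_j$ is therefore bounded in absolute value by
\[
c''R\min\left(1,\|z_j\psi\|^2/R^2\right)\le c''R^{-1/2}\|z_j\psi\|^{3/2}.
\]
The quadratic part of $H_j$ contributes the constant $\frac14g_j\tr(DB_jB_j^TD^T)$. This proves (\ref{ito}). \hfill$\Box$

\medskip
From now on, $\delta$, the schedule, $f$ and $h$ are fixed.

\subsection{The Limit System}
Let $\mathcal A$ be the generator, acting on density operators, of the linear system with coupling $L$ and Hamiltonian $H_0+\frac12\sum_jg_jz_j^Tz_j$. The fluctuations about $R\xi(t)$ will be approximated by the solution of
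\begin{equation}\label{limit}
\dot\rho_\infty=\mathcal A\rho_\infty-i[H_\infty(t),\rho_\infty],\qquad H_\infty=\sum_j\left(Q_j(t,z_j)-\sigma_jP_j(t)\right),
\end{equation}
where $P_j=v_j^T\dot\zeta_j+m_jaJ$. The operator $P_j$ is bounded and smooth, and it is the Heisenberg derivative of $e_j$. The variables $\sigma_j$ are conserved. For fixed values of them, (\ref{limit}) is a smooth bounded perturbation of a Gaussian evolution.

\begin{lemma}\label{L4}
For every $\eta>0$, there are control terms and a pure product initial state, with the system in the vacuum and the clocks in Gaussian states, such that the event $\max_j|e_j|>\delta/2$ has probability at most $\eta^2$ in $\rho_\infty(t)$ for every $t\in[0,T]$.
\end{lemma}
\emph{Proof:} The derivative of $e_j-b_j$ is $m_ja(J-1)$. Hence
\[
\left\langle(e_j-b_j(t))^2\right\rangle_t^{1/2}\le\langle e_j^2\rangle_0^{1/2}+\|a\|_\infty\int_0^T\left\langle(J(s)-1)^2\right\rangle_s^{1/2}ds.
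\]
Choose the clock states so that the first term is small. By (\ref{battery}) and Chebyshev's inequality, it remains to show that the integral can be made arbitrarily small. By Lemma \ref{L2}, there is a unit Schwartz function $\phi$ for which $\|(i[f(q),h(p)]-1)\phi\|$ is as small as we wish.

First take $Q_j=0$ and insert instantaneous \emph{resets}, each of which swaps the shared mode with an unused memory oscillator in the state $\phi$. Apply them at the start of every interval of the schedule, and then at spacing at most $s_0$. On a given interval, complete $(q,p)$ to canonical coordinates $(q,p,x')$ and put
\[
\Lambda'=1+|\sigma|^2+q^2+p^2+x'^Tx'.
\]
By Lemma \ref{L1}, between resets both $\langle\Lambda'\rangle$ and $\langle q^2+p^2\rangle$ change at a rate at most $c\langle\Lambda'\rangle$, with $c$ independent of $s_0$. A reset does not affect $x'$ or $\sigma$, and it returns $\langle q^2+p^2\rangle$ to its value in $\phi$. So the first reset of the interval adds at most a constant to $\langle\Lambda'\rangle$. Each later step, together with its reset, multiplies $\langle\Lambda'\rangle$ by at most $1+O(s_0)$. There are finitely many intervals, and their weights $\Lambda'$ are equivalent. Thus $\langle\Lambda'\rangle$ is bounded on $[0,T]$ uniformly in $s_0$.

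Let $\Pi_\phi$ project the shared mode onto $\phi$. This operator is smooth, so between resets its expectation changes at a rate bounded by a constant times $\langle\Lambda'\rangle$. Hence $\langle\Pi_\phi\rangle\ge1-O(s_0)$ at all times, and
\[
\langle(J-1)^2\rangle^{1/2}\le\|(i[f(q),h(p)]-1)\phi\|+O(s_0^{1/2}).
\]
Fix a small $s_0$. There are now finitely many resets, and we replace them by control terms.

Let $(q',p')$ be a memory oscillator of the exosystem which is coupled to $q$. The product $e^{-iqp'}e^{ipq'}e^{-iqp'}$ is a swap up to a reflection, and the reflection can be absorbed in the initial state of the memory. Its middle factor is conjugate to $e^{\pm iqq'}$ by the Fourier transform $e^{-iq^2/2}e^{-ip^2/2}e^{-iq^2/2}$. A reset is therefore a finite product of unitaries generated by $qp'$, $qq'$, $q^2$ and $p^2$. Each generator involves only one channel and its own exosystem.

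Replace each variable in these generators by a smooth bounded truncation. The unitaries converge strongly as the truncations are removed. For fixed truncations, apply the generators in succession as smooth pulses just after the reset time. These pulses are control terms. As their duration tends to zero, the Dyson series shows that their effect converges in trace norm to that of the instantaneous unitaries. So, at every time other than a reset time, the state approximates the state with instantaneous resets. Since $J$ is bounded, dominated convergence completes the proof. \hfill$\Box$

\subsection{Averaging}
Fix $\eta$, and take the control terms and the initial state $\rho_\infty(0)$ from Lemma \ref{L4}. Start the system with perturbations (\ref{Hj}) in this state displaced by $R\xi(0)$. Let $\rho_R(t)$ be its state in the frame where $x$ is measured from $R\xi(t)$ and $\tau_j$ is measured from $t$.

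\begin{lemma}\label{L5}
There is a constant $c$, independent of $\eta$ and of the choices made in Lemma \ref{L4}, such that
\[
\limsup_{R\to\infty}\ \sup_{t\in[0,T]}\|\rho_R(t)-\rho_\infty(t)\|_1\le c\eta.
\]
\end{lemma}
\emph{Proof:} The momentum conjugate to $\tau_j$ is $R^2e_j$. Using $\dot\xi=A_g\xi+\sum_jB_jv_j$, we obtain
\begin{equation}\label{moving}
\dot\rho_R=\mathcal A\rho_R-i[H_R(t),\rho_R],\qquad H_R=\sum_j\left(\tilde U_j(t)-R^2e_j-Rv_j(t)^Tz_j\right).
\end{equation}
Here $\tilde U_j$ is $U_j$ with $z_j$ replaced by $z_j+R\zeta_j(t)$ and $\tau_j$ replaced by $t+\sigma_j/R^2$. The propagator of (\ref{moving}) is a contraction in trace norm. We construct an approximate solution.

\emph{Regularity.} Let $\Lambda=1+x^Tx+|\sigma|^2$. Let $\mathcal S$ be the space of operators $\rho$ for which all the seminorms $\|\Lambda^k\rho\Lambda^k\|_1$ are finite. Every iterated commutator of $H_\infty$ with components of $x$ is bounded by a constant times $1+|\sigma|$. Hence $\frac d{dt}\langle\Lambda^k\rangle\le c_k\langle\Lambda^k\rangle$ along (\ref{limit}), and $\rho_\infty$ is a $C^1$ curve in $\mathcal S$.

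We call a family of operators $X_R$ of order $O(R^s)$ if for each $k$ there is a $k'$ such that $R^{-s}\Lambda^kX_R\Lambda^{-k'}$ and $R^{-s}\Lambda^kX_R^*\Lambda^{-k'}$ are bounded uniformly in $R$ and $t\in[0,T]$. These bounds may depend on $\eta$. Left and right multiplication by such a family are $O(R^s)$ on $\mathcal S$.

\emph{Expansion of $H_R$.} In the moving frame,
\[
\tilde z_j=z_j-R^{-1}\sigma_j\dot\zeta_j(t)+O(R^{-3}),
\]
and the argument of $\chi$ is $1+O(R^{-1})$. Near the relevant points $\chi$ is constant and $\sat$ is linear. By Taylor's formula, up to errors which are $O(R^{-k})$ for every $k$, we may replace $K_j$ by $1$ and the first term of $Y_j$ by
\[
Rv_j(t+\sigma_j/R^2)^T\tilde z_j=Rv_j(t)^Tz_j-\sigma_jv_j^T\dot\zeta_j+O(R^{-1}).
\]
On vectors supported in $\max_j|e_j|\le\delta$ we have $E_j=R^2e_j$. Expanding the other terms of $Y_j$ gives, on such vectors,
\begin{equation}\label{expand}
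H_R=\sum_j\left(Q_j(t,z_j)-\sigma_jv_j^T\dot\zeta_j\right)+e^{i\nu t}Z+e^{-i\nu t}Z^*+O(R^{-1}),
\end{equation}
where, with $\gamma=\nu/R^2=R^{-1/4}$,
\[
Z=\tfrac12\sum_je^{i\gamma\sigma_j}\left(RF_j(t,z_j)-\sigma_j\dot\zeta_j^T\nabla F_j(t,z_j)\right).
\]
Both $Z$ and $\dot Z$ are $O(R)$. Applying $Z$ or $Z^*$ enlarges the support in each $e_j$ by at most $\gamma$. On an interval with pair $(j,l)$,
\begin{equation}\label{bracket}
\frac1\nu[Z,Z^*]=a\,\frac{\sin\gamma(\sigma_j-\sigma_l)}\gamma\,J+O(R/\nu)=-\sum_k\sigma_km_kaJ+O(R^{-1/2}).
\end{equation}
Thus the first sum in (\ref{expand}) and the operator (\ref{bracket}) add up to $H_\infty+O(R^{-1/2})$.

\emph{Cutting off the clock energies.} Fix a smooth function $\Phi(e)$ with values in $[0,1]$, equal to one for $\max_j|e_j|\le\delta/2$ and to zero for $\max_j|e_j|\ge3\delta/4$. Then $\varrho_0=\Phi\rho_\infty\Phi$ is a $C^1$ curve in $\mathcal S$. It satisfies (\ref{limit}) with the residual
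\[
r_0=-i\left([\Phi,H_\infty]\rho_\infty\Phi+\Phi\rho_\infty[\Phi,H_\infty]\right).
\]
The commutator $[\Phi,H_\infty]=i\sum_jP_j\,\partial_j\Phi$ is bounded, does not involve the control terms, and vanishes where $\max_j|e_j|\le\delta/2$. Lemma \ref{L4} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cut}
\|r_0\|_1\le c\eta,\qquad\|\varrho_0-\rho_\infty\|_1\le2\eta,
\end{equation}
with $c$ depending only on $\Phi$ and the norms of the $P_j$.

\emph{Correctors.} Let $\mathcal Z_+=-i[Z,\cdot\,]$ and $\mathcal Z_-=-i[Z^*,\cdot\,]$, and define
\[
\varrho_1=\frac1{i\nu}\left(e^{i\nu t}\mathcal Z_+-e^{-i\nu t}\mathcal Z_-\right)\varrho_0,\qquad
\varrho_2=-\frac1{2\nu^2}\left(e^{2i\nu t}\mathcal Z_+^2+e^{-2i\nu t}\mathcal Z_-^2\right)\varrho_0.
\]
These are $O(R^{-3/4})$ and $O(R^{-3/2})$ in $\mathcal S$. For large $R$ they are supported in $\max_j|e_j|\le\delta$, so (\ref{expand}) applies to them. Let $\mathcal Z=e^{i\nu t}\mathcal Z_++e^{-i\nu t}\mathcal Z_-$, and let $\partial$ denote the time derivative applied only to the explicit exponentials. Direct calculation gives
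\[
\partial\varrho_1=\mathcal Z\varrho_0,\qquad\mathcal Z\varrho_1=\partial\varrho_2-i\left[\nu^{-1}[Z,Z^*],\varrho_0\right].
\]
Substitute $\varrho_0+\varrho_1+\varrho_2$ into (\ref{moving}), and use these identities with (\ref{expand}) and (\ref{bracket}). Apart from $r_0$ and the errors already displayed, there remain:
\begin{itemize}
\item the term $\mathcal Z\varrho_2$, which is $O(R^{-1/2})$;
\item the other time derivatives of $\varrho_1$ and $\varrho_2$, which are $O(R^{-3/4})$;
\item the non-oscillating part of the generator applied to $\varrho_1+\varrho_2$, which is $O(R^{-3/4})$.
\end{itemize}
The total residual is therefore $r_0+O(R^{-1/2})$ in trace norm. Duhamel's formula and (\ref{cut}) prove the lemma. \hfill$\Box$

\medskip\noindent
\emph{Proof of Theorem \ref{T1}.} Choose $\eta$ so that the bound in Lemma \ref{L5} is less than $1/16$, and let $R$ be large. Compress each $U_j$ to a finite-dimensional subspace of its exosystem which contains the initial vector. The compression commutes with $x$, so it preserves the bounds (\ref{sector})--(\ref{ito}) of Lemma \ref{L3}. The resulting perturbation lies in $\mathcal W_{\beta_0}$.

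As the subspaces increase, the compressed operators converge strongly and boundedly. By the Dyson series, the states converge in trace norm, uniformly on $[0,T]$. We may thus assume that the state in the moving frame stays within $1/8$ of $\rho_\infty(t)$.

The second moments of $\rho_\infty(t)$ are bounded independently of $R$, and $\min_{[0,T]}|\xi|>0$. Hence for large $R$, in the original frame, the quadrature $\xi(t)^Tx/|\xi(t)|$ exceeds $0.9R|\xi(t)|$ with probability at least $3/4$. This gives (\ref{lower}). \hfill$\Box$

\begin{corollary}\label{C1}
If there is a balanced solution with $\inf_{t\ge0}|\xi(t)|>0$, then the system is not robustly mean square stable. Suppose also that $|\xi(t)|\ge ce^{\lambda t}$ for $t\geq0$, with $c,\lambda>0$. Then there is one time-independent perturbation satisfying (\ref{sector})--(\ref{ito}), with infinite-dimensional exosystems and unbounded $U_j$, for which $\langle x(t)^Tx(t)\rangle$ grows exponentially from some initial state with finite second moments.
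\end{corollary}
\emph{Proof:} Combine (\ref{ms}) for $\beta=\beta_0$ with (\ref{lower}), divide by $R^2$, and let $R\to\infty$. This gives $|\xi(T)|^2\le2c_1e^{-c_2T}|\xi(0)|^2$ for all $T$, which is a contradiction.

For the second statement, apply Theorem \ref{T1} with $T=k$ and $R=R_k\ge1$, for $k=1,2,\ldots$. In each channel take the direct sum over $k$ of the exosystems and of their Hamiltonians. The evolution acts separately in each summand. Mix the initial states with weights proportional to $k^{-2}R_k^{-2}$. The initial second moment is finite, and the second moment at time $t$ is at least a constant times $e^{2\lambda t}\sum_{k\ge t}k^{-2}$. \hfill$\Box$

\section{The Popov Condition}\label{sec:popov}
Let $G(s)=C(sI-A)^{-1}B$. For $\mu_j\ge0$ and real $\theta_j$, define block diagonal matrices, with one block for each channel, by
\[
\Gamma={\rm diag}\left((\mu_j/g_j)I\right),\qquad\Psi(s)={\rm diag}\left((\mu_j+\theta_js)I\right).
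\]
The \emph{classical Popov condition} requires that $A$ be Hurwitz and that, for some $\mu_j$ and $\theta_j$,
\begin{equation}\label{FDI}
\Gamma-\Psi(i\omega)G(i\omega)-G(i\omega)^\dagger\Psi(i\omega)^\dagger>0\qquad\forall\omega\in[-\infty,\infty].
\end{equation}
The \emph{clustered Popov condition} requires in addition that
\begin{equation}\label{equal}
\theta_j=\theta_l\quad\text{whenever}\quad C_j\Omega C_l^T\neq0.
\end{equation}
No relation is imposed between the $\mu_j$. For one channel and $\theta_1\ge0$, both conditions have the form obtained in \cite{JPU}.

\begin{theorem}\label{T2}
For the uncertain $n$-mode system of Section \ref{sec:systems}, with perturbation sets $\mathcal W_\beta$, the following are equivalent.
\begin{enumerate}[(a)]
\item The clustered Popov condition holds.
\item For every $N\ge1$, the array of $N$ copies is robustly mean square stable.
\item The array of $4n$ copies is robustly mean square stable.
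\end{enumerate}
\end{theorem}
\emph{Proof:} For real vectors $x$ and $w$, with $z_j=C_jx$, define
\[
\mathcal Q(x,w)=2x^TP(Ax+Bw)+\sum_j\theta_jw_j^TC_j(Ax+Bw)+\sum_j\mu_j\left(z_j^Tw_j-\frac{|w_j|^2}{2g_j}\right).
\]
For Hurwitz $A$, the strict Kalman--Yakubovich--Popov lemma \cite{Rantzer} states that (\ref{FDI}) holds if and only if $\mathcal Q$ is negative definite for some real symmetric $P$. Also, $CB=C\Omega C^T$ is skew-symmetric and block diagonal with respect to the clusters. Hence
\begin{equation}\label{skew}
\sum_{j\in\mathcal C}w_j^TC_jBw=0\qquad\text{for every cluster }\mathcal C.
\end{equation}

\emph{(a) implies (b).} The condition passes to arrays with $P$ replaced by $I_N\otimes P$, so we may take $N=1$. Following \cite{JPU}, we use the Lyapunov operator
\[
V=x^TPx+\sum_j\theta_jH_j.
\]
We first show that it is positive. Setting $w=0$ in $\mathcal Q$ gives $P>0$. For $s\in[0,1]$, set $w_j=2sg_jz_j$ if $\theta_j<0$, and $w_j=0$ otherwise. Write $Ax+Bw=A_sx$ and
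\[
P_s=P+s\sum_{\theta_j<0}\theta_jg_jC_j^TC_j.
\]
The last sum in $\mathcal Q$ is then non-negative, so $P_sA_s+A_s^TP_s<0$. Thus $P_s$ is nonsingular for every $s$, and by continuity it is positive definite at $s=1$. By (\ref{energy}), $V$ lies between two positive multiples of $x^Tx$, uniformly over the perturbations.

By Lemma \ref{L1},
\begin{align}
\mathcal G(V)={}&2\re\left(x^TP(Ax+Bw)\right)+\sum_j\theta_j\left(\re(w_j^TC_jAx)+I_j\right)\nonumber\\
&+\tfrac12\tr(D\Omega P\Omega^TD^T)+\sum_{j<l}(\theta_j-\theta_l)\,i[H_l,H_j].\label{GV}
\end{align}
The last sum vanishes by (\ref{equal}). An inequality between real quadratic forms remains valid for symmetrically ordered products of symmetric operators. So (\ref{skew}), (\ref{sector}), (\ref{ito}) and the negativity of $\mathcal Q$ give, for unit Schwartz vectors,
\[
\langle\psi,\mathcal G(V)\psi\rangle\le-2\varepsilon\|x\psi\|^2+c\left(1+\|x\psi\|^{3/2}\right)\le-\varepsilon\|x\psi\|^2+c'.
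\]
The constants are uniform over $\mathcal W_\beta$. Hence $\mathcal G(V)\le-c_2V+c'$, and Gronwall's inequality gives (\ref{ms}) for states with all moments finite. The general case follows by approximation and the lower semicontinuity of $\langle x^Tx\rangle$.

\emph{(b) implies (c)} is immediate.

\emph{(c) implies (a).} The zero perturbation shows that $A$ is Hurwitz. Suppose that (a) fails. We construct a balanced solution for the array, using a duality argument as in \cite{Rantzer}.

The forms $\mathcal Q$ with $P=P^T$, $\mu_j\ge0$ and $\theta$ satisfying (\ref{equal}) make up a convex cone which contains no negative definite form. By separation, there is a nonzero positive semidefinite matrix $\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]\left[\begin{smallmatrix}X\\W\end{smallmatrix}\right]^T$ whose pairing with each of these forms is non-negative. Put $Y=AX+BW$, and let $W_j$ be the rows of $W$ belonging to channel $j$. Varying $P$, $\mu$ and $\theta$ separately, and using (\ref{skew}), we get
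\begin{equation}\label{dual}
YX^T+XY^T=0,\qquad|W_j|^2\le2g_j\langle C_jX,W_j\rangle,\qquad\sum_{j\in\mathcal C}\langle W_j,C_jAX\rangle=0,
\end{equation}
with the Frobenius norm and inner product. The middle relation shows that $X\neq0$.

Multiply $X$ and $W$ on the right by a matrix whose columns are an orthonormal basis of the row space of $X$. This does not increase $|W_j|$, and it leaves the other terms in (\ref{dual}) unchanged. We may therefore assume that $X$ has full column rank, and hence at most $2n$ columns. The first relation then gives $Y=X\Sigma$ with $\Sigma=-Y^TX(X^TX)^{-1}$. It also gives $X(\Sigma+\Sigma^T)X^T=0$, so $\Sigma$ is skew-symmetric.

Regard each column of a matrix as belonging to one copy, and put
\[
\xi(t)=\left[\,Xe^{t\Sigma}\quad e^{tA_g}\,\right],\qquad v_j(t)=\left[\,(W_j-g_jC_jX)e^{t\Sigma}\quad0\,\right].
\]
Add zero columns if necessary to obtain $4n$ copies. Since $X\Sigma=AX+BW$, we have $\dot\xi=A_g\xi+\sum_jB_jv_j$. The middle relation in (\ref{dual}) and $C_je^{tA_g}\ne0$ give
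\[
|v_j|\le g_j|C_jX|<g_j|\zeta_j|.
\]
Moreover $\langle C_jX,C_jX\Sigma\rangle=0$, so $\langle v_j,\dot\zeta_j\rangle=\langle W_j,C_jY\rangle$. By (\ref{skew}) and (\ref{dual}), these numbers sum to zero over each cluster. The solution is therefore balanced, and $|\xi(t)|\ge|X|>0$. Corollary \ref{C1}, applied to the array, contradicts (c). \hfill$\Box$

\begin{observation}\label{O1}
The restriction (\ref{equal}) is not caused by the noise or by the mere presence of exosystems. The classical counterpart of the model is
\[
dx=(Ax+Bw)\,dt+2^{-1/2}\,\Omega D^Td\mathsf W,\qquad w_j=\nabla_zH_j(z_j,\mathsf y_j).
\]
Here $\mathsf W$ is a standard Wiener process, and $\mathsf y_j$ moves in a compact phase space under the smooth Hamiltonian $H_j$. Assume (\ref{sector})--(\ref{ito}) pointwise, with $I_j=\frac14\tr(DB_j\nabla_z^2H_jB_j^TD^T)$. By It\^o's formula, the drift of $H_j$ is exactly $w_j^TC_j(Ax+Bw)+I_j$. The proof that (a) implies (b) then gives (\ref{ms}) under the classical Popov condition alone.

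The same is true for quantum systems with quadratic perturbations. In that case (\ref{id1}) gives $i[H_l,H_j]=\re(w_j^TC_jB_lw_l)$, which is the term appearing in $\mathcal Q$.
\end{observation}

\section{Illustrative Examples}\label{sec:example}
Both examples use one copy of the system and two channels with $g_1=g_2=1$. Cavity $k$ has quadrature pair $x^{(k)}$, loss rate $\kappa_k$ and detuning $d_k$ at the centre of the sectors. That is,
\[
H_0=\tfrac12\sum_kd_k\,x^{(k)T}x^{(k)}-\tfrac12\left(z_1^Tz_1+z_2^Tz_2\right),\qquad D={\rm diag}(\sqrt{\kappa_k}\,I).
\]
Identify a real pair $(q,p)$ with $\alpha=q+ip$, and write $\alpha\cdot\alpha'=\re(\bar\alpha\alpha')$. In the equation of Definition \ref{D2}, each cavity obeys
\[
\dot\alpha=-(\kappa/2+id)\alpha-i\varphi,
\]
where $\varphi$ is the total force which $v_1$ and $v_2$ exert on it. We use two kinds of solution:
\begin{align}
\alpha\propto e^{-i\omega t}:&\qquad\varphi=(\omega-d+i\kappa/2)\alpha,&&\varphi\cdot\dot\alpha=-\tfrac12\kappa\omega|\alpha|^2,\label{rot}\\
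\alpha\propto e^{(\lambda-id)t}:&\qquad\varphi=i(\lambda+\kappa/2)\alpha,&&\varphi\cdot\dot\alpha=-(\lambda+\kappa/2)d|\alpha|^2.\label{spiral}
\end{align}
All the system matrices commute with phase rotations. So, for $\mu_1=\mu_2=1$, condition (\ref{FDI}) says that
\begin{equation}\label{test}
\sum_j\left(|\zeta_j|^2-|v_j|^2+2\theta_j\,v_j\cdot\dot\zeta_j\right)
\end{equation}
is negative definite on the solutions (\ref{rot}), uniformly in $\omega$.

\subsection{Failure of the Classical Criterion}
Take three cavities, the third of which belongs to both channels:
\[
\kappa=(1,4,8),\qquad d=(2,-50,0),\qquad z_1=(x^{(1)},x^{(3)}),\qquad z_2=(x^{(2)},x^{(3)}).
\]
The matrix $A$ is Hurwitz. Let $\theta_1=1/2$ and $\theta_2=0$. Cavities 1 and 2 contribute
\[
-\left((\omega-\tfrac74)^2+\tfrac3{16}\right)|\alpha_1|^2\qquad\text{and}\qquad-\left((\omega+50)^2+3\right)|\alpha_2|^2
\]
to (\ref{test}). Write the two forces on cavity 3 as $\varphi_3/2\pm u$. Since $u\cdot\dot\alpha_3\le|u|^2+\omega^2|\alpha_3|^2/4$, its contribution is at most
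\[
-\left(\tfrac14(\omega+4)^2+2\right)|\alpha_3|^2-|u|^2.
\]
Thus the classical Popov condition holds with $\mu_j=1$ and $\theta_j\ge0$. By Observation \ref{O1}, the classical counterpart is robustly mean square stable.

Now use (\ref{spiral}), with $v_1=(\varphi_1,\varphi_3)$ and $v_2=(\varphi_2,0)$. For $\lambda=0$ and amplitudes $(1,\frac1{10},\frac15)$,
\[
|v_1|^2=0.89<1.04=|\zeta_1|^2,\qquad|v_2|^2=0.04<0.05=|\zeta_2|^2,
\]
while $v_1\cdot\dot\zeta_1=-1$ and $v_2\cdot\dot\zeta_2=1$. This solution is balanced. For small $\lambda>0$, a small change of $|\alpha_2(0)|$ restores the power balance and keeps the strict inequalities. By Corollary \ref{C1}, the quantum system is not robustly mean square stable. With infinite-dimensional exosystems, its second moment can grow exponentially.

\begin{observation}\label{O2}
The growth allowed in (\ref{ito}) is not the cause of this failure. Replace the direct loss of each cavity by a beam splitter coupling of strength $\sqrt{\kappa_kb/2}$ to a new mode with loss rate $2b$. In the transfer functions, $\kappa_k/2$ becomes $\kappa_kb/(2(s+b))$. As $b\to\infty$, both $G(i\omega)$ and $\omega G(i\omega)$ converge uniformly, so (\ref{FDI}) persists. The growing balanced solution also persists, after another small change of $|\alpha_2(0)|$. The channels now commute with $L$. Hence $\mathcal L(H_j)=0$ and $I_j=0$ for every perturbation, and the classical criterion still fails.
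\end{observation}

\subsection{An Unbounded Gap}
Take two cavities with equal loss rates $\kappa$, detunings $d=(1,-1)$, and channels
\[
z_1=x^{(1)},\qquad z_2=x^{(2)}+\varepsilon x^{(1)}.
\]
For $\varepsilon=0$ and $\theta_j=2d_j/\kappa$, cavity $j$ contributes $-(\omega^2+\kappa^2/4)|\alpha_j|^2$ to (\ref{test}). The channels commute, so by Theorem \ref{T2} the quantum system is robustly mean square stable for every $\kappa>0$. By continuity, for each $\kappa>0$ the classical Popov condition continues to hold when $|\varepsilon|$ is small enough.

For $\varepsilon\ne0$ the channels are adjacent. Use (\ref{spiral}) with equal amplitudes, $v_2=\varphi_2$ and $v_1=\varphi_1-\varepsilon\varphi_2$. The total power is $\varphi_1\cdot\dot\alpha_1+\varphi_2\cdot\dot\alpha_2=0$. Both strict sector inequalities hold if $\lambda+\kappa/2<1-|\varepsilon|$. By Corollary \ref{C1}, the quantum system is not robustly mean square stable when
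\[
\varepsilon\neq0,\qquad 0<\kappa<2(1-|\varepsilon|).
\]
On the other hand, for each $\kappa>2$ and small $|\varepsilon|$, condition (\ref{FDI}) holds with $\theta_1=\theta_2=0$. This is the small gain test.

The loss rate needed for robust stability of the quantum system therefore tends to $2$ as $\varepsilon\to0$ through nonzero values. At $\varepsilon=0$, and in the corresponding classical limit $\varepsilon\to0$, any positive loss rate is enough.

\section{Conclusions}\label{sec:conclusions}
For sector bounded perturbation Hamiltonians with private exosystems, the classical multivariable Popov criterion does not carry over to quantum systems. Exosystems on noncommuting channels can pass energy to one another at a rate which their sector bounds do not limit, so only the total energy of a cluster can be used in the Popov argument. The resulting clustered condition is sufficient for robust mean square stability, and it is exact for arrays of at least $4n$ copies. We have not determined whether separate Popov parameters remain valid for non-quadratic perturbations without exosystems.

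\end{document}
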